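# Closed Compositional Information Orderings Share a Notion of Information Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information ordering is a partial order on probability distributions or density operators that is permutation or unitarily invariant, has the uniform state as least element, and respects mixing. Two such orderings can disagree about which of two states is more informative. We prove that this cannot happen for orderings that are closed (uppersets and downsets are closed sets) and compositional (given in all finite sizes and preserved by tensor products). Along each of them the largest eigenvalue strictly increases and its eigenspace can only shrink. No formula for the ordering and no condition on supports is assumed.

We also determine exactly which comparisons closed compositional orderings can make. For distributions the two conditions above are the only restrictions, and there is no greatest such ordering. For density operators there is a greatest one, which compares the matrices $\lambda_{\max}(\rho)I-\rho$ in the Löwner order. No closed compositional ordering respects entropy. On distributions, the maximum eigenvalue order is the only one that also shrinks supports and allows common tensor factors to be cancelled.

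## 1 Introduction

In a distributional model of language a word is described by the contexts in which it is found, either as a probability distribution or as a density operator. Entailment then becomes a comparison of information content: *sparrow* entails *bird* because it leaves fewer possibilities open. In the model of Coecke, Sadrzadeh and Clark [5] the meaning of a phrase is computed from the tensor product of its words, so an entailment relation should survive tensor products. Relations designed with composition in mind are studied in [1, 2, 8].

Van de Wetering [10] abstracted the Bayesian order of Coecke and Martin [4] into the notion of an *information ordering*, and asked which constraints give a unique notion of information content. Some constraint is needed, since his two renormalisations of the Löwner order rank certain pairs in opposite ways. He found a class of restricted orders without such contradictions. These only compare distributions whose coordinates are sorted alike, which he judged probably too strict for linguistic use. Compositionality was left for further research.

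The closest later work we know of is also his. The thesis [11] discusses whether one of the renormalisations, the maximum eigenvalue order, is unique under suitable restrictions. In [12] he shows that it respects mixing and tensor products, and characterises it among the orders of the form $\rho/f(\rho)\ge\sigma/f(\sigma)$ with $f$ continuous. He also remarks that only three orders respecting both mixing and tensor products were known, and that the class seems to be very small.

In this paper we study all closed compositional information orderings, with no assumption on their form. There is a continuum of them, but they all have the largest eigenvalue as a strict monotone, so no two contradict each other (Theorem 2). Closedness and compositionality therefore answer the question of [10], and they allow comparisons between differently sorted distributions. We then find the union of all these orderings, for distributions in Theorem 3 and for density operators in Theorem 4. The two answers differ even on diagonal states. Theorem 3 also characterises the maximum eigenvalue order on distributions. All of this rests on Theorem 1: every closed compositional ordering makes the comparisons of the maximum eigenvalue order once a suitable state is tensored on.

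The main tool is a maximum principle for orders that allow mixing. Mixing is the betweenness axiom of decision theory, which gives continuous complete preferences flat indifference surfaces [7]. We prove a local version of that flatness for partial orders. The proof borrows its penalisation arguments from the theory of viscosity solutions [6].

## 2 Background

A *state of size $n$* is either a probability distribution on $n$ points, viewed as a diagonal matrix, or a density operator on $\mathbb C^n$. The *symmetries* are permutations in the first case and unitary conjugations in the second. Statements that do not specify a case hold in both. We write $A\le B$ or $A<B$ when $B-A$ is positive semidefinite or positive definite. The largest eigenvalue of $\rho$ is $\rho^+$, its eigenspace is $L^+(\rho)$, and $\hat\rho=\rho/\rho^+$.

**Definition 1.** An *information ordering* is a partial order $\sqsubseteq$ on the states of each size which is invariant under symmetries, has the uniform state as least element, and allows *mixing*:
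$$\rho\sqsubseteq\sigma\implies\rho\sqsubseteq(1-t)\rho+t\sigma\sqsubseteq\sigma\qquad(0\le t\le1).$$

In [10] the maximal elements are also required to be the pure states. Our proofs do not need this, and our examples satisfy it.

**Definition 2.** An information ordering

- is *closed* if its uppersets and downsets are closed;
- is *compositional* if $\rho\sqsubseteq\sigma$ implies $\rho\otimes\tau\sqsubseteq\sigma\otimes\tau$ for every state $\tau$;
- is *cancellative* if $\rho\otimes\tau\sqsubseteq\sigma\otimes\tau$ implies $\rho\sqsubseteq\sigma$;
- *shrinks supports* if $\rho\sqsubseteq\sigma$ implies $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$.

The last property is a form of the distributional inclusion hypothesis [9]. The *maximum eigenvalue order*
$$\rho\sqsubseteq^+\sigma\iff\hat\sigma\le\hat\rho$$
has all four properties [12, Theorem 4 and its proof]. Two orderings *contradict* each other if $\rho\sqsubseteq_1\sigma\sqsubseteq_2\rho$ for some $\rho\ne\sigma$.

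We compare nonzero positive matrices by normalising them first. Mixing makes the segment between comparable elements a chain. By induction it also gives:

**(Chain rule)** If $p_1\sqsubseteq\dots\sqsubseteq p_r$, every nonzero nonnegative combination of the $p_i$ lies between $p_1$ and $p_r$.

For a state $\tau$, define $\rho\sqsubseteq_\tau\sigma$ to mean $\rho\otimes\tau\sqsubseteq\sigma\otimes\tau$. If $\sqsubseteq$ is a closed compositional information ordering, then so is $\sqsubseteq_\tau$. It contains $\sqsubseteq$, and it shrinks supports if $\sqsubseteq$ does. We call it an *enlargement* of $\sqsubseteq$.

## 3 Non-Uniqueness of Compositional Orderings

Compositionality alone does not prevent contradictions. The second renormalised Löwner order of [10] puts $x$ below $y$ when $\operatorname{supp}y\subseteq\operatorname{supp}x$ and $y_i/x_i$ is minimised at an index where $x$ takes its least nonzero value. This condition is preserved by tensor products. It puts $(3,1,1)$ below $(3,2,1)$, while $\sqsubseteq^+$ does the opposite.

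Closed compositional orderings are not unique either. We claim no priority for the following examples; the point of Theorems 3 and 4 is that they are extremal.

**Proposition 1.** For $0\le\theta<1$, define $x\sqsubseteq^\theta y$ on distributions by
$$\max(\hat y_i,\theta)\le\max(\hat x_i,\theta)\ \text{ for all }i,\qquad(1-\theta)\|\hat x-\hat y\|_1\le\sum_i(\hat x_i-\hat y_i).$$
This is a closed, compositional, cancellative information ordering containing $\sqsubseteq^+$.

*Proof.* The second condition puts $\hat x-\hat y$ in a closed pointed convex cone. So the relation is a closed invariant partial order, and it clearly contains $\sqsubseteq^+$. By the first condition $\hat y_i=1$ implies $\hat x_i=1$. Hence the normalised mixtures of $x$ and $y$ form the segment $[\hat x,\hat y]$, along which both conditions hold.

Tensoring with $z$ multiplies both sides of the second condition by $\sum_k\hat z_k$. The first says that $\hat y_i\le\hat x_i$ or $\hat y_i\le\theta$. This survives multiplication by $\hat z_k\le1$, and is recovered from an index with $\hat z_k=1$. ∎

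**Proposition 2.** The *shifted Löwner order*, defined on states of trace one by
$$\rho\sqsubseteq^\sharp\sigma\iff\rho^+I-\rho\le\sigma^+I-\sigma,$$
is a closed, compositional, cancellative information ordering containing $\sqsubseteq^+$.

*Proof.* The map $\rho\mapsto\rho^+I-\rho=\rho^+(I-\hat\rho)$ is continuous, injective and equivariant. So $\sqsubseteq^\sharp$ is a closed invariant partial order. It contains $\sqsubseteq^+$ because $\hat\sigma\le\hat\rho$ gives $\rho^+\le\sigma^+$. If $\rho\sqsubseteq^\sharp\sigma$ then $L^+(\sigma)\subseteq L^+(\rho)$, so the map is affine on $[\rho,\sigma]$, which gives mixing. Finally, the relation says $\lambda_{\max}(\sigma-\rho)\le\sigma^+-\rho^+$. The left side is nonnegative, so tensoring with $\tau$ multiplies both sides by $\tau^+$. ∎

## 4 Mixing and Barriers

In this section $\preceq$ is a preorder that allows mixing on a convex subset of a Euclidean space $E$, and $\Omega$ is a convex part of that subset which is open in $E$. We have a *cut rule*:
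$$a\preceq b+w\ \text{ and }\ a+w\preceq b\implies a\preceq b,$$
because the two segments have the same midpoint.

**Definition 3.** A vector $\xi$ is *available* at $p\in\Omega$ if $m-r\xi'\preceq m+r\xi'$ for all $(m,\xi',r)$ close enough to $(p,\xi,0)$ with $r>0$.

Availability is an open condition on $(p,\xi)$. The available vectors at $p$ form a convex cone $C(p)$, as one sees by passing from $m-r(\xi+\zeta)$ to $m+r(\xi+\zeta)$ through $m+r(\xi-\zeta)$. For the rest of this section we assume that a fixed vector $u\neq0$ is available everywhere in $\Omega$.

**Definition 4.** A *barrier* at $p$ is a linear functional $\ell$ which is negative on $C(p)$ and has $\ell(u)=-1$. We call $(p,\ell)$ a *barrier pair*.

By separation, $\xi\in C(p)$ exactly when $\ell(\xi)<0$ for all barriers at $p$. By openness, the barrier pairs over a compact subset of $\Omega$ form a compact set.

**Lemma 1.**

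(a) If $a\preceq b$ and $p\in\Omega$ lies in the open segment $(a,b)$, then $\ell(b-a)\le0$ for every barrier at $p$.

(b) Let uppersets be closed and $p,p+\xi\in\Omega$. Suppose that for some $t_0>0$, all barriers at the points $p+s\xi+tu$ with $0\le s\le1$, $0\le t\le t_0$ satisfy $\ell(\xi)\le0$. Then $p\preceq p+\xi$.

*Proof.* (a) We have $p-\xi\preceq p+\xi$ in $\Omega$, for a small positive multiple $\xi$ of $b-a$. For small $\epsilon>0$, all points near $p-\xi-\epsilon u$ lie below $p-\xi$, and all points near $p+\xi+\epsilon u$ lie above $p+\xi$. By mixing, $\xi+\epsilon u\in C(p)$.

(b) For small $t>0$ the vector $\xi+tu$ is available along $[p,p+\xi+tu]$. Compactness gives $p\preceq p+\xi+tu$. Let $t\to0$. ∎

The next lemma shows that extremal barriers persist along their own hyperplane.

**Lemma 2.** Let $G(m,\ell)$ be smooth, with $G(p,\cdot)$ a strictly convex quadratic polynomial. Suppose $(p,\ell_0)$ maximises $G$ among the barrier pairs $(m,\ell)$ with $m$ near $p$. Then

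(a) $\partial_mG(p,\ell_0)$ is a multiple of $\ell_0$;

(b) $\ell_0$ is a barrier at every point of $p+\ker\ell_0$ near $p$.

*Proof.* (a) Take $p=0$ and $A=\partial_mG(0,\ell_0)$. Since all barriers agree on $u$, there is a $\zeta\in\ker\ell_0$ with $\partial_\ell G(0,\ell_0)(\ell-\ell_0)=\ell(\zeta)$ for all barriers $\ell$. Taylor expansion, with the mixed term absorbed into the squares, gives $\alpha,M>0$ such that
$$A(m)+\ell(\zeta)+\alpha|\ell-\ell_0|^2\le M|m|^2\tag{1}$$
for all barrier pairs with $m$ near $0$. For any $\xi$ it follows that
$$\ell(\xi)=\ell(\zeta)+\ell_0(\xi)+(\ell-\ell_0)(\xi-\zeta)\le\ell_0(\xi)-A(m)+M|m|^2+\frac{|\xi-\zeta|^2}{4\alpha}.$$
Choose $M'>\max(M,1/(4\alpha))$ and put
$$\Psi(m,\xi)=\ell_0(\xi)-A(m)+M'\big(|m|^2+|\xi-\zeta|^2\big).$$
On $\mathcal N=\{(m,\xi):\xi\notin C(m)\}$ the function $\Psi$ then has a strict local minimum at $(0,\zeta)$.

Let $\mathcal N_r$ be the closure of $\{(m,\xi):m-r\xi\not\preceq m+r\xi\}$. By Definition 3, $\mathcal N$ consists of the limits of points of sets $\mathcal N_{r_k}$ with $r_k\to0$. Choose such $r_k$ for $(0,\zeta)$, and minimise $\Psi$ over the part of $\mathcal N_{r_k}$ in a small closed ball around that point. The minimisers $(m_k,\xi_k)$ converge to $(0,\zeta)$.

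By the cut rule, for each small $w$ one of the points $(m_k+r_kw,\ \xi_k\pm w)$ lies in $\mathcal N_{r_k}$. If $\partial_\xi\Psi(w)=0$ and $\partial_m\Psi(w)<0$ at $(m_k,\xi_k)$, then for a small multiple of $w$ both points would lower $\Psi$. So $\partial_m\Psi$ is a multiple of $\partial_\xi\Psi$ there. In the limit $A$ is a multiple of $\ell_0$.

(b) Write $A=\kappa\ell_0$. After changing $\alpha$ and $M$, (1) gives
$$\kappa\ell(m)+\ell(\zeta)+2\alpha|\ell-\ell_0|^2\le M|m|^2.\tag{2}$$
Define
$$G_1=\kappa\ell(m)+\ell(\zeta)+2\alpha|\ell-\ell_0|^2-9M\ell(m)^2,\qquad G_2=G_1-\alpha|\ell-\ell_0|^2-M\ell(m)^2.$$
Both vanish at $(0,\ell_0)$, and $\partial_mG_i(m,\ell)$ is always a multiple of $\ell$.

We may assume $|u|=1$. Write $m=m'+hu$ with $m'\perp u$, and let $\Lambda\ge1$ bound the norms of barriers near $0$. Consider the cylinder $|m'|<\delta/(2\Lambda)$, $|h|\le\delta$, with $\delta$ so small that (2) holds on it and both $G_i$ are strictly convex in $\ell$. On the two ends $|\ell(m)|\ge\delta/2$ and $|m|^2\le8\ell(m)^2$, so $G_i\le-M\delta^2/4$ there.

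Given a point $q'$ of the base, choose a smooth function $f\ge0$ on the base which tends to infinity at the rim and has $q'$ as its only critical point. For small $\eta>0$, the maximum of $G_i-\eta f(m')$ over barrier pairs in the cylinder is attained at an interior point. By (a), $df$ vanishes there on the projection of $\ker\ell$, which is all of $u^\perp$. So that point lies over $q'$. Letting $\eta\to0$ shows that the supremum of $G_i$ is attained over every $q'$.

Over $q'=0$ we have $|m|=|\ell(m)|$, so $G_1\le0$ there by (2). Hence $G_1\le0$ on all barrier pairs in the cylinder. Over any $q'$ there is a pair with $G_2\ge0$, and it must have $\ell=\ell_0$ and $\ell(m)=0$. ∎

**Proposition 3 (Maximum principle).** Let $D$ be a compact metric space and let $X:D\to\Omega$, $V:D\to E$ and $\varphi:D\to\mathbb R$ be continuous. Put
$$F(q,\ell)=\ell(V(q))+\varphi(q),$$
and suppose there is a barrier at some point of $X(D)$. Then there are *approximating pairs* $(q_k,\ell_k)$ converging to a *limit pair* $(q,\ell)$ such that:

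1. $\ell$ is a barrier at $X(q)$, and $(q,\ell)$ maximises $F$ among such pairs;
2. $\ell_k$ is a barrier at some point of $\Omega$, and $q_k$ is a local maximum of $F(\cdot,\ell_k)$ on a level set of $\ell_k\circ X$.

*Proof.* Maximise $F(q,\ell)+|\ell|^2/k-k|m-X(q)|^2$ over $q\in D$ and barrier pairs $(m,\ell)$ with $m$ in a compact neighbourhood of $X(D)$. The maximisers satisfy $m_k-X(q_k)\to0$, and a subsequence converges to a pair as in 1. For large $k$, apply Lemma 2(b) with $q_k$ fixed. It shows that $\ell_k$ is a barrier at $m_k+X(q')-X(q_k)$ for all $q'$ near $q_k$ in the same level set. Hence $F(q',\ell_k)\le F(q_k,\ell_k)$. ∎

The first consequence resembles Borchers' timelike tube theorem [3].

**Lemma 3 (Tube lemma).** Let $p_0,p_1,p\in\Omega$ have convex hull $T$, and suppose $\ell(\xi)\le0$ for all barriers on $\Gamma=[p_0,p_1]$. Suppose also that for every barrier $\ell$ at a point $q\in T\setminus\Gamma$ with $\ell(\xi)>0$, the number $\ell(q)$ lies strictly between $\ell(p_0)$ and $\ell(p_1)$. Then $\ell(\xi)\le0$ for all barriers on $T$.

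*Proof.* Otherwise $F=\ell(\xi)-\epsilon\operatorname{dist}(q,\Gamma)$ has a positive maximum over $T$ for small $\epsilon>0$. The limit pair has $\ell(\xi)>0$, so $q\notin\Gamma$. For large $k$ the level set of $\ell_k$ therefore contains a segment from $q_k\notin\Gamma$ to $\Gamma$. Along it $F$ strictly increases, contradicting Proposition 3. ∎

## 5 Compositional Orderings on Distributions

### 5.1 Averaging

Let $\sqsubseteq$ be a closed compositional ordering on distributions. Fix an even $N\ge4$ and a pure state $\tau_0$ of size $N!$, and write $\preceq$ for $\sqsubseteq_{\tau_0}$ in size $N$. If $x\sqsubseteq y$ in a size $j\le N$, then padding with zeroes gives $(x,0)\preceq(y,0)$. This follows by tensoring with a pure state of size $N\cdot N!/j$.

Let $\mathbf 1_k$ consist of $k$ ones followed by zeroes. Padding gives $\mathbf 1_N\preceq\dots\preceq\mathbf 1_1$. A decreasing vector equals $\sum_kd_k\mathbf 1_k$, where $d_k=x_k-x_{k+1}$ and $x_{N+1}=0$. By the chain rule,
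$$x\preceq\mathbf 1_k\quad\text{whenever }x_1=\dots=x_k=x^+.\tag{3}$$

We work in the open cone
$$\Omega=\{x:x_1>x_j>x_N>0\text{ for }1<j<N\}.$$
A *sector* is a set of points of $\Omega$ whose coordinates are distinct and in a fixed order. For $0<\delta<1$, a vector is *$\delta$-spread* if, in decreasing order, each coordinate is at most $\delta$ times the previous one.

**Lemma 4.** Every $x\in\Omega$ has a neighbourhood which, for some $\delta$, lies below all $\delta$-spread points of $\Omega$.

*Proof.* *Within a sector.* Let $x=\sum d_k\mathbf 1_k$ with all $d_k>0$. The chain rule gives $\sum_{k>j}d_k\mathbf 1_k\preceq\sum_{k\le j}d_k\mathbf 1_k$. So multiplying $d_1,\dots,d_j$ by a common factor $\ge1$ moves $x$ upwards. Repeating this,
$$x\preceq\sum_k\lambda_kd_k\mathbf 1_k\qquad\text{when }\lambda_1\ge\dots\ge\lambda_N>0.$$
(This is a discrete form of van Zwet's convex transform order [13].) Consecutive differences of a $\delta$-spread vector have ratio at least $(1-\delta)/\delta$. Hence a neighbourhood of any point in a sector lies below all sufficiently spread points of that sector.

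*Between sectors.* Let $z_j=\delta^{2^j}$ for $1\le j\le N/2$. In size two, $(1,a)\sqsubseteq(1,a')$ for $1\ge a\ge a'$, by mixing with the least element. For $i>j$ and $t=2^i-2^j$, compositionality gives
$$(z,\delta^{t-1}z)\preceq(z,\delta^{t+1}z).$$
Both vectors are $\delta$-spread. The differences $2^i-2^j$ are distinct, so the orders of their coordinates differ exactly by exchanging the ranks $i+j-1$ and $i+j$. This produces every adjacent exchange among the ranks $2,\dots,N-1$. Alternating with the previous step, we can reach every sector. This proves the lemma when $x$ has distinct coordinates.

*Ties.* We use induction on the number of tied pairs. Let $x_j$ belong to one. For small $t>0$ the point $x-te_j\in\Omega$ has fewer ties, so a ball of some radius $2r$ around it lies below all $\delta$-spread points. Choose such a point $y=Le_1+b$ with $L>0$ and $|b-te_j|<r$. For $x'$ near $x$ we have $x'-b\preceq y$. By (3) and mixing,
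$$x'\preceq x'+Le_1=(x'-b)+y\preceq y.$$
The coordinates of $y$ are distinct, so we are done. ∎

Thus every compact subset of $\Omega$ has an upper bound in $\Omega$. It also has a common available vector, namely any interior point $u$ of the set of sufficiently spread points. So Section 4 applies on the cone over a small convex neighbourhood of any compact convex subset of $\Omega$.

**Lemma 5 (Averaging).** Let $a_1,\dots,a_r\preceq b$, where all these vectors have last coordinate zero. Suppose the first coordinate is a largest coordinate of each $a_i$, and the only largest coordinate of $b$. Then $a_1+\dots+a_r\preceq b$.

*Proof.* We first show that uppersets and downsets within $\Omega$ are convex. The preorder ignores scaling, so barriers at $p$ and $\lambda p$ agree, and $\ell(p)=0$ for a barrier at $p$ by Lemma 1(a).

Let $a\preceq b_1,b_2$ in $\Omega$. On the standard triangle $D$ put
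$$X(q)=q_0a+q_1b_1+q_2b_2,\qquad V(q)=-q_0a.$$
We claim $\ell(V(q))\le0$ for every barrier at $X(q)$. This is clear for $q_0\in\{0,1\}$. On the rest of the boundary, $-\ell(a)=\ell(X(q)-a)\le0$ by Lemma 1(a). If the claim failed, apply Proposition 3 with $\varphi=\epsilon|q|^2$ and $\epsilon>0$ small. The limit pair would lie over the interior of $D$, and so would late approximating pairs. Their level sets contain a line segment through $q_k$, on which $F$ is strictly convex. This is a contradiction.

The claim also holds with $b_i+tu$ in place of $b_i$, for small $t\geq0$. So for $c\in[b_1,b_2]$, Lemma 1(b) gives $c+sa\preceq c+s'a$ when $s>s'>0$. Letting $s'\to0$ and then $s\to\infty$ gives $a\preceq c$. Downsets are treated by reversing the preorder.

Now let $f=(1,\dots,1,\tfrac12)$, so that $f\preceq\mathbf 1_{N-1}\preceq a_i\preceq b$. The vectors $a_i'=a_i+\epsilon(b+f)$ lie in $\Omega$ and below $b$. Let $y\in\Omega$ be a common upper bound for them. For $\delta,\eta>0$, convexity of uppersets gives $a_i'\preceq(b+\delta a_i')+\eta y$, and hence $a_i'\preceq b+\eta y\in\Omega$. Convexity of downsets gives $\sum a_i'\preceq b+\eta y$. Let $\eta\to0$ and then $\epsilon\to0$. ∎

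### 5.2 Forced comparisons

**Theorem 1.** For each size there is a distribution $\tau$ such that, for every closed compositional information ordering on distributions and all $x,y$ of that size,
$$x\sqsubseteq^+y\implies x\otimes\tau\sqsubseteq y\otimes\tau.$$

*Proof.* Let the size be $n+1\ge2$. Take $N=2n(n+1)$ and $\tau=(\mathbf 1,0)\otimes\tau_0$, where $\mathbf 1$ consists of $n$ ones and is followed by $n$ zeroes. Then $x\sqsubseteq_\tau y$ means $(x\otimes\mathbf 1,0)\preceq(y\otimes\mathbf 1,0)$.

Let $z=(1,w)$ with $w\in[0,1)^{n-1}$, and let $c=(1+\eta,1,\dots,1)\in\mathbb R^n$ with $\eta>0$. Tensor the relation $(\mathbf 1,1)\sqsubseteq(c,0)$ with $z$, and pad. By symmetry, for each cyclic shift $\pi$,
$$(z\otimes\mathbf 1,\ \pi z,\ 0)\preceq(z\otimes c,\ 0,\ 0).$$
Average over $\pi$ by Lemma 5, and let $\eta\to0$. The mean of the coordinates of $z$ is at least $1/n$, so after mixing we obtain
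$$(1,w,1/n)\sqsubseteq_\tau(1,w,0).\tag{4}$$

Now let $w\in[0,1]^{n-1}$, and suppose $(1,w,1)\sqsubseteq_\tau(1,tw,0)$ with $0\le t<1$. By (3) this holds for $t=0$. The segment between these vectors contains $(1,t'w,1/n)$, where $t'=t+(1-t)/n<1$. By (4) the relation holds for $t'$ too. Iteration and closedness give $(1,w,1)\sqsubseteq_\tau(1,w,0)$.

By mixing and symmetry we can therefore lower any coordinate while keeping another, largest coordinate fixed. These moves generate $\sqsubseteq^+$. ∎

The order $\sqsubseteq^+$ is known not to respect entropy [12]. This defect cannot be repaired.

**Corollary 1.** Let $H_\alpha$ be a Rényi entropy with $0<\alpha<\infty$, including the Shannon or von Neumann entropy $H_1$. Every closed compositional information ordering has a pair $\rho\sqsubseteq\sigma$ with $H_\alpha(\rho)<H_\alpha(\sigma)$.

*Proof.* Restrict to diagonal states, and fix $0<b<1$. The derivative of $H_\alpha(1,a,b)$ at $a=1$ is
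$$\frac{\alpha}{1-\alpha}\Big(\frac1{2+b^\alpha}-\frac1{2+b}\Big),$$
or $b\log b/(2+b)^2$ when $\alpha=1$. It is negative, so entropy increases along $(1,1,b)\sqsubseteq^+(1,1-\epsilon,b)$ for small $\epsilon$. Apply Theorem 1 and the additivity of $H_\alpha$. ∎

**Lemma 6.** Theorem 1 also holds for density operators, with the same $\tau$.

*Proof.* By unitary invariance it holds for commuting pairs. For $0\le X,Y\le I$, write $X\preceq Y$ for $1\oplus X\sqsubseteq_\tau1\oplus Y$. We must show that $X\ge Y$ implies $X\preceq Y$. Let $\Omega=\{0<X<I\}$.

Suppose $\alpha I<X<\beta I$ with $0<\alpha<\beta<1$. By passing through a scalar matrix, every matrix near $X$ is $\preceq$ every matrix near $\alpha I$. So $\alpha I-X$ is available at $X$, and likewise $X-\beta I$. Their sum shows that $u=-I$ is available. Moreover barriers at $X$ satisfy $\ell(\alpha I)<\ell(X)<\ell(\beta I)$.

For $A\ge0$, Lemma 1(a) gives $\ell(-A)\le0$ at scalar matrices. The tube lemma with $\Gamma=[\alpha I,\beta I]$ extends this to all of $\Omega$, and Lemma 1(b) proves the claim in $\Omega$. For general $X\ge Y$ we get
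$$(1-2\delta)X+\epsilon I\preceq(1-2\delta')Y+\epsilon'I\qquad(0<\epsilon'\le\epsilon\le\delta\le\delta'<\tfrac12).$$
Let $\epsilon',\epsilon,\delta,\delta'$ tend to zero in that order. ∎

The remaining proofs show that certain comparisons are impossible. It suffices to do this for an enlargement. *We will therefore assume that the ordering contains $\sqsubseteq^+$ in the finitely many sizes that a proof uses.*

A *slice* is the set of matrices $I\oplus X\oplus0$ with $0\le X\le I$, for a fixed block decomposition whose first block is nonzero. For distributions $X$ is diagonal. We write $\preceq$ for the induced order on the matrices $X$, and take $\Omega=\{0<X<I\}$ and $u=-I$. In a slice $X\ge Y$ implies $X\preceq Y$. So all barriers are positive functionals with $\ell(I)=1$. Symmetries of the middle block map barrier pairs to barrier pairs.

## 6 A Common Measurement

**Theorem 2.** In every closed compositional information ordering, on distributions or on density operators, $\rho\sqsubseteq\sigma$ and $\rho\ne\sigma$ imply
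$$L^+(\sigma)\subseteq L^+(\rho)\qquad\text{and}\qquad\rho^+<\sigma^+.$$
In particular no two such orderings contradict each other.

In the language of [10], they all have $\mu_+(\rho)=1-\rho^+$ as a measurement. The required Scott-continuity follows from [11, Lemma 1.3.9], since $\mu_+$ is continuous and the orderings are closed.

### 6.1 The top eigenspace

Let $P$ project onto $L^+(\rho)$. Suppose a rank-one projection $\chi$ has its range in $L^+(\sigma)$ but not in $L^+(\rho)$. For small $\epsilon>0$ we have $I+\epsilon P\sqsubseteq^+\rho\sqsubseteq\sigma\sqsubseteq^+\chi$. By mixing,
$$I+\epsilon P\sqsubseteq I+\epsilon(P+\chi)\sqsubseteq\chi.$$

Suppose $P\chi=0$, as is always the case for distributions. Let $P'$ be obtained from $P$ by exchanging one of its dimensions with $\chi$. Then $I+\epsilon P\sqsubseteq I+\epsilon(P+\chi)\sqsubseteq^+I+\epsilon P'$. A symmetry interchanges $P$ and $P'$, contradicting antisymmetry.

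Otherwise the largest eigenvalue of $P+\chi$ is simple, and its eigenprojection $\psi$ is neither equal nor orthogonal to $\chi$. As above, $I+\epsilon\psi\sqsubseteq\chi$ for all small $\epsilon$. Let $\psi_t$ be the top eigenprojection of $\psi+t\chi$, for $0\le t\le1$. Then
$$I+\epsilon\psi\sqsubseteq I+\epsilon(\psi+t\chi)\sqsubseteq^+I+2\epsilon\psi_t.$$
The angles between $\psi$ and $\psi_t$ fill a nontrivial interval starting at zero. By unitary invariance, $I+\epsilon\psi'\sqsubseteq I+2\epsilon\psi''$ for any two sufficiently close pure states.

Starting with $\epsilon$ small enough, we obtain a chain $I+\epsilon_1\chi_1\sqsubseteq\dots\sqsubseteq I+\epsilon_n\chi_n$ with pure states satisfying $\sum\chi_i=I$. Its combination with weights $1/\epsilon_i$ is a multiple of $I$. So $I+\epsilon_1\chi_1\sqsubseteq I$, again contradicting antisymmetry. This proves the first assertion of Theorem 2.

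### 6.2 The largest eigenvalue

Put $x=(\hat\rho+\hat\sigma)/2$ and $v=(\hat\sigma-\hat\rho)/4\ne0$. Then $x-v\sqsubseteq x+v$, and we must show $\operatorname{tr}v<0$. The idea is to carry many copies of $v$ to a region where they can be averaged over all symmetries.

Let $P$ and $Q$ be the spectral projections of $x$ for $\{1\}$ and $(0,1)$. By Section 6.1, $P\ne0$. Since $0\le x\pm2v\le I$, the matrix $v$ is supported on the range of $Q$. The restriction $x'$ of $x$ to that range satisfies $x'/2\le x'\pm v\le I$. Let $\mu$ be its least eigenvalue, and fix an integer $m>14/\mu$.

Call $(z,w)$ *admissible* if $z\in(0,1]^m$ and $w$ is obtained from $z$ by deleting one largest entry and listing the rest in any order. Define
$$X(z,w)=\bigoplus_{j=1}^mz_jx'\ \oplus\ \bigoplus_{i=1}^{m-1}w_iP,\qquad V(z)=\bigoplus_{j=1}^mz_jv\ \oplus\ 0,$$
where $P$ is viewed as the identity on its range. We use the slice $P\oplus X\oplus0$. When $\max z=1$, tensoring with $z$ and rearranging gives $X-V\preceq X+V$.

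*Step 1: if $\max z=1-\eta$ with $0<\eta\le1/4$, barriers at $X(z,w)$ satisfy $\ell(V(z))\le\eta$.*

Obtain $z^*$ by raising the deleted entry $z_j$ to $1$, and put $A=X(z^*,w)-V(z^*)$. The matrix $2X(z,w)-A$ differs from $X(z^*,w)+V(z^*)$ only by $-2\eta x'$ in block $j$, and it is positive semidefinite. Hence $A\preceq2X(z,w)-A$. By Lemma 1(a), $\ell(X(z,w)-A)\le0$. This difference is $V(z)$ minus $\eta(x'-v)$ in block $j$, which gives the bound.

*Step 2: if $z\in[1/m,1)^m$ and $\sum z_j\ge7$, barriers at $X(z,w)$ satisfy $\ell(V(z))\le0$.*

Suppose there is a counterexample. Choose $0<\eta\le1/4$ such that it has $\max z\le1-\eta$ and $\ell(V(z))>2\eta$. Apply Proposition 3 with $\varphi=\eta|z|^2/m$ on the set of admissible pairs with $z\in[1/m,1-\eta]^m$ and $\sum z_j\ge7$. The limit pair has $\ell(V(z))>\eta$, so $\max z<1-\eta$ by Step 1. Fix an approximating pair $((z,w),\ell)$ with both properties. We show it is not a local maximum on its level set.

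At least seven coordinates of $z$ exceed $1/m$. Either four lie strictly between $1/m$ and $\max z$, or four equal $\max z$.

In the first case, move those four coordinates together with their copies in $w$. Some line of such moves keeps $\sum z_j$, $\ell(V)$ and $\ell(X)$ fixed. On it $F$ is strictly convex, so there is no local maximum.

In the second case, choose $d\ne0$ supported on those four coordinates with
$$\sum d_j=0,\qquad\ell(V(d))=0,\qquad\ell\Big(\bigoplus d_jx'\oplus0\Big)=0.$$
Replace $z$ by $z+sd$ for small $s>0$. A coordinate with the largest $d_j$ is now a largest entry. To stay admissible, add the other three numbers $sd_j$ to three entries of $w$ that equal the old maximum. These numbers have negative sum and $\ell$ is positive. By averaging over the six assignments, one of them does not increase $\ell(X)$.

Now multiply $z$ and $w$ by the factor $\lambda\ge1$ that restores $\ell(X)$. As $s\to0$ we have $\lambda\to1$, so we stay in the domain. Since $\ell(V)>0$ and $|z+sd|^2=|z|^2+s^2|d|^2$, the value of $F$ has strictly increased. This proves Step 2.

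*Step 3: averaging.* Let $X_1$ and $V_1$ be the values of $X$ and $V$ when all entries of $z$ and $w$ are $1$. Then $\mu I\le X_1\le I$. By Step 2, $\ell(V_1)\le0$ for all barriers on $[\frac7mX_1,\frac12X_1]$. Since barriers are positive, the tube lemma extends this to the nonempty open set
$$O=\{X:\tfrac7mI<X<\tfrac\mu2I\}.$$
This set is invariant under symmetries. So every barrier on $O$ satisfies $\ell(UV_1U^*)\le0$ for all symmetries $U$. The average of these numbers is a positive multiple of $\operatorname{tr}v$.

If $\operatorname{tr}v\ge0$, it follows that $\ell(V_1)=0$ for all barriers on $O$. Lemma 1(b) then gives $X\preceq X+\epsilon V_1\preceq X$ for $X\in O$ and small $\epsilon$, contradicting antisymmetry. This completes the proof of Theorem 2. ∎

### 6.3 The exact answer for distributions

**Theorem 3.** Consider closed compositional information orderings on distributions.

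(a) For $x\ne y$, some such ordering has $x\sqsubseteq y$ if and only if $L^+(y)\subseteq L^+(x)$ and $x^+<y^+$. There is no greatest such ordering.

(b) Among them, $\sqsubseteq^+$ is the least cancellative one and the greatest one that shrinks supports. It is therefore the only one with both properties.

*Proof.* (a) The conditions are necessary by Theorem 2. If they hold then $\sum\hat y_i<\sum\hat x_i$, and $x\sqsubseteq^\theta y$ for $\theta$ close to $1$. A greatest ordering would have $(1,\frac12,0)\sqsubseteq(1,0,\frac12-\epsilon)$ for all small $\epsilon>0$. Closedness would give this for $\epsilon=0$, contradicting Theorem 2.

(b) The first claim follows from Theorem 1. For the second, let $\sqsubseteq$ shrink supports, and suppose $x\sqsubseteq y$ in size $n$ with $\hat y_i>\hat x_i$. Then $\hat x_i>0$. Put $\gamma=\hat y_i/\hat x_i$ and $\xi^*=\hat x_i/2$, and choose $k$ with $\gamma(1-1/k)>1$.

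By Theorem 2, $x$ and $y$ have a common largest coordinate. Tensor with $(1,\xi/\hat x_i)$, reorder, and use $\sqsubseteq^+$ at both ends. In size $2n$ this gives
$$(1,\xi,1,\dots,1)\sqsubseteq(1,\gamma\xi,0,\dots,0)\qquad(0<\xi\le\xi^*).$$
Pad to size $N=2nk+2$ as in Section 5.1. Place the last $2n-2$ ones in $k$ disjoint blocks in turn, and average by Lemma 5. Omitting the remaining zeroes, we get
$$(1,\xi,\tfrac1k\mathbf 1)\preceq(1,\gamma\xi,0).$$

Fix $0<\xi_0\le\xi^*$ and put $a=(1,\xi_0,\mathbf 1)$. Suppose $a\preceq(1,t,0)$ with $0\le t\le\xi^*$, as holds for $t=0$ by (3). Passing through $\frac1ka+(1-\frac1k)(1,t,0)$ gives $a\preceq(1,t',0)$ with
$$t'=\gamma\big(\xi_0/k+(1-1/k)t\big).$$
Under iteration $t$ eventually exceeds $\xi^*$, so $a\preceq(1,\xi^*,0)$. Letting $\xi_0\to0$ gives $(1,0,\mathbf 1)\preceq(1,\xi^*,0)$, which does not shrink supports. ∎

Neither extra condition in (b) can be omitted. The orderings $\sqsubseteq^\theta$ are cancellative. Using the Bayesian order in size three and $\sqsubseteq^+$ in all other sizes gives a closed compositional ordering that shrinks supports.

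## 7 The Greatest Ordering on Density Operators

**Theorem 4.** The shifted Löwner order is the greatest closed compositional information ordering on density operators. That is, in every such ordering,
$$\rho\sqsubseteq\sigma\implies\rho^+I-\rho\le\sigma^+I-\sigma.$$

For example, Theorem 3 allows $(1,\frac12,1)$ to lie below $(1,\frac9{10},0)$ as distributions, but Theorem 4 forbids this for density operators. The reason is that superposition transfers a violation to an eigenvalue just below the largest, which can then be pushed up to the top. We need one more form of the tube lemma.

**Lemma 7.** In a slice, suppose $X-V\preceq X+V$. Let $U\ge0$ and $L>0$ satisfy $V\le LU$ and $X\pm V\pm2U\in\Omega$ for all choices of signs. If $Y\in\Omega$ and $-W\le Y-X\le W$, then every barrier at $Y$ satisfies
$$\ell(V-U-LW)\le0.$$

*Proof.* For $X'$ on $\Gamma=[X-U,X+U]$ we have
$$X'-(V-U)\preceq X-V\preceq X+V\preceq X'+(V-U).$$
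So the inequality holds for barriers on $\Gamma$, by Lemma 1(a). A positive functional that violates it has $\ell(W)<\ell(U)$, and hence $\ell(X-U)<\ell(Y)<\ell(X+U)$. The tube lemma applies. ∎

*Proof of Theorem 4.* By Proposition 2 only the implication remains. Suppose it fails for $\rho\sqsubseteq\sigma$ of size $n$. By Theorem 2 there is a common top unit eigenvector $\psi$. Mix $\hat\rho$ slightly with $I$ and $\hat\sigma$ slightly with $\psi\psi^*$. The relation and the failure both persist, and now
$$x=\tfrac12(\hat\rho+\hat\sigma)=1\oplus x',\qquad v=\tfrac14(\hat\sigma-\hat\rho)=0\oplus v',\qquad0<x'\pm v'<I.$$
Let a unit vector $\phi\perp\psi$ witness the failure, and set
$$g_0=\langle\phi,(I-x')\phi\rangle,\qquad\gamma=\frac{\langle\phi,v'\phi\rangle}{g_0},\qquad\beta=-\frac{\operatorname{tr}v}{\operatorname{tr}x}.$$
The failure reads $\frac{1-2\gamma}{1-2\beta}<\frac{1+2\gamma}{1+2\beta}$, that is, $\beta<\gamma$. By Theorem 2, $\beta>0$.

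*Step 1: adjoining a large scalar block.* Let $U_1,\dots,U_{n^2}$ be the Weyl unitaries, so that the average of $U_iAU_i^*$ is $(\operatorname{tr}A/n)I$ for every $A$. For an arbitrary $k$, put $x_i=U_ixU_i^*\otimes I_k$ and $v_i=U_ivU_i^*\otimes I_k$. Fix $\epsilon>0$ with
$$0<x'\pm v'\pm2\epsilon I<I,\qquad\beta+\epsilon<\gamma-2\epsilon/g_0.$$
Let $y$ be Hermitian with $\|y-x'\|\le\epsilon$. For $s\ge0$ with $0<S=\sum s_i\le\frac12$, define in the slice $1\oplus X$
$$X(s)=y\oplus\sum s_ix_i,\qquad V(s)=(v'-\epsilon I)\oplus\sum s_iv_i.$$

If only one $s_i$ is nonzero, then $X-V\preceq X+V$. Indeed, tensor $x-v\sqsubseteq x+v$ with $(1,s_i,\dots,s_i)$, conjugate the last $k$ copies by $U_i$, and use $\sqsubseteq^+$ at both ends. So barriers at these points have $\ell(V(s))\le0$. For general $s$, tensoring with a pure state gives
$$(y-v'+\epsilon I)\oplus2\sum s_ix_i\ \preceq\ (y+v'-\epsilon I)\oplus0.$$
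The midpoint is $X(s)$, so barriers there satisfy $\ell(V(s))\le\ell\big(0\oplus\sum s_i(x_i+v_i)\big)\le S$.

We improve this to a quadratic bound. Let $\mu$ be the least eigenvalue of $x$, and put $\pi(s)=S^2-(1-\mu)\sum s_i^2$, which lies between $\mu S^2$ and $S^2$. Apply Proposition 3 on $\{s\geq 0:\delta\le S\le\frac12\}$ with $\varphi=-2\pi/\mu$. By the two bounds just proved, $F\le\delta$ on the axes and where $S\in\{\delta,\frac12\}$.

If the maximum exceeded $\delta$, some approximating pair would have $\delta<S<\frac12$ and two positive coordinates $s_i,s_j$. The numbers $A_i=\ell(0\oplus x_i)$ and $A_j=\ell(0\oplus x_j)$ lie in $[\mu b,b]$, where $b=\ell(0\oplus I)$. Take $d=A_je_i-A_ie_j$, or $d=e_i-e_j$ if $b=0$. This direction preserves $\ell(X)$, and the quadratic form $\pi$ is negative on it. So $F$ is strictly convex along $d$, a contradiction. Letting $\delta\to0$ gives $\ell(V(s))\le2S^2/\mu$.

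Now take all $s_i$ equal. With $K=2n^2/\mu$, barriers at $y\oplus tI$ satisfy
$$\ell\big((v'-\epsilon I)\oplus(-\beta tI)\big)\le Kt^2\qquad\big(0<t\le\tfrac1{2n}\big).$$
Fix $t<1/(2n)$ with $Kt<\epsilon$. Then $V'=(v'-2\epsilon I)\oplus(-(\beta+\epsilon)tI)$ satisfies $\ell(V')\le0$ at all points $y\oplus t'I$ with $t'$ near $t$. None of the constants depend on $k$. By Lemma 1(b), there is a small $r>0$, independent of $k$, such that
$$(x'-w)\oplus(1+\beta_1)tI_{nk}\ \preceq\ (x'+w)\oplus(1-\beta_1)tI_{nk}\tag{5}$$
with both sides in $\Omega$. Here $w=r(v'-2\epsilon I)$ and $\beta_1=r(\beta+\epsilon)$. By the choice of $\epsilon$, we have $\langle\phi,w\phi\rangle=\gamma_1g_0$ with $\gamma_1>\beta_1$.

*Step 2: moving the violation next to the top.* Fix $\beta_1<\beta_2<\gamma_2<\gamma_1$. We will choose $\eta>0$ small, then $k$ large, and then consider all sufficiently small $g>0$.

Tensor the states in (5) with $(1,q)$, where $q=1-g^2$. This gives $X-V\preceq X+V$ in a slice with middle block $\mathbb Ce\oplus\mathcal F\oplus\mathcal B$, where $\dim\mathcal F=2n-2$, $\dim\mathcal B=2nk$, and
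$$X=q\oplus(x'\oplus qx')\oplus t(I\oplus qI),\qquad V=0\oplus(w\oplus qw)\oplus\big(-\beta_1t(I\oplus qI)\big).$$
Regard $\phi$ as a vector in the first half of $\mathcal F$, and put
$$\Phi=\sqrt{1-g/g_0}\;e+\sqrt{g/g_0}\;\phi.$$
Then
$$\langle\Phi,X\Phi\rangle=1-g+O(g^2),\qquad\|(I-X)\Phi\|=O(\sqrt g),\qquad\langle\Phi,V\Phi\rangle=\gamma_1g.$$
Let $\Pi$ project onto $\Phi$, and let $R$ project onto its orthogonal complement in $\mathbb Ce\oplus\mathcal F$. Define
$$Y(g,t')=(1-g)\Pi+t'(I-\Pi).$$
The only off-diagonal block of $Y-X$ joins $\Pi$ to $R$ and has norm $O(\sqrt g)$. So for $|t'-t|\le\eta^2/2$, the Cauchy–Schwarz inequality gives $-W\le Y-X\le W$ with
$$W=\eta^2g\,\Pi+CR+\eta^2I_{\mathcal B}.$$
Here $C$ depends on $\eta$ but not on $g$ or $k$. Apply Lemma 7 with $U=\eta I_{\mathcal F}$ and $L=1/\eta$.

Let $\ell$ be a barrier at $Y(g,t')$, and put $\lambda=\ell(\Pi)$. Barriers at a point form a compact convex set. Averaging over the unitaries that fix $\Phi$ therefore gives a barrier with the same $\lambda$ which is uniform on $\Phi^\perp$. The rank of $R$ does not depend on $k$, so for this barrier Lemma 7 yields
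$$\lambda g\,(\gamma_1-\eta/g_0-\eta)\le(1-\lambda)\,(\beta_1t+\eta+C'/k),$$
with $C'$ independent of $g$ and $k$. For $\eta$ small and $k$ large this implies
$$\gamma_2\,\lambda g\le\beta_2\,(1-\lambda)\,t.\tag{6}$$
This holds for all small $g$ and all $|t'-t|\le\eta^2/2$. By unitary invariance we may now take $\Pi$ independent of $g$.

*Step 3: closing the gap.* Fix $\gamma_3\in(\beta_2,\gamma_2)$. By (6), the direction $\gamma_3g\,\Pi-\beta_2t(I-\Pi)$ is nonpositive under all barriers at $Y(g',t')$, for $t'$ as above and small $g'\ge g\gamma_3/\gamma_2$. Lemma 1(b) gives an $r'>0$, independent of $g$, such that for all small $g$
$$Y(g,t)\preceq Y(\kappa g,\nu t),\qquad0<\kappa=1-r'\gamma_3<\nu=1-r'\beta_2<1.$$

Suppose $Y(g,t)\preceq Y(cg,0)$ for all these $g$, as is true for $c=1$. Put $g'=\kappa g/(\nu+(1-\nu)c)$, which is at most $(\kappa/\nu)g$. By mixing,
$$Y(g,t)\preceq Y(\kappa g,\nu t)=\nu Y(g',t)+(1-\nu)Y(cg',0)\preceq Y(cg',0).$$
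So the supposition also holds for a positive constant that is at most $(\kappa/\nu)c$. Iteration and closedness give $Y(g,t)\preceq Y(0,0)=\Pi$. The range of $\Pi$ lies in the top eigenspace of $1\oplus\Pi$ but not in that of $1\oplus Y(g,t)$. This contradicts Theorem 2. ∎

## 8 Conclusion and Further Research

Closedness and compositionality fix the direction of information content: min-entropy strictly decreases along every such ordering, while no Rényi entropy of finite positive order is monotone. They do not fix the ordering. On distributions the orderings $\sqsubseteq^\theta$ together make every possible comparison, and on density operators the shifted Löwner order does so alone.

We have determined the union of the closed compositional orderings, but have not classified them individually. Their barriers are a natural starting point for a classification. The state $\tau$ in Theorem 1 is also very large, and we have not tried to find the least size that works for distributions. Finally, compositionality here refers only to tensor products. Which grammatical reductions preserve the shifted Löwner order, and how well it detects entailment in corpus data, remain to be studied.
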